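# The Price of a Long Memory in Recommender Systems with Polynomial Recency Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

Recommender systems that account for boredom let the reward of an action depend on its recent use. In the model of Warlop, Lazaric and Mary, each of $K$ actions pays a polynomial of degree $d$ in a harmonically weighted count of its uses over the last $w$ steps. Existing regret bounds contain a term of order $Kw$. We determine the minimax regret up to factors polynomial in $d$ and $\log T$, for every window $w<T$ and every nonincreasing power-law weighting. We assume bounded reward curves, an empty initial history and a known horizon $T\ge 4K$. For harmonic weights and fixed $d$, the regret against the best action sequence is $\widetilde\Theta(\sqrt{KT}+\min\{Kw,\,K^{1/3}T^{2/3}\})$. For harmonic weights, fixed $K$ and $w=\lfloor T/2\rfloor$, its exponent in $T$ rises continuously from $2/3$ towards $1$ as $d/\log T$ grows, and the regret becomes linear at $d=(\log T)^{3/2+o(1)}$. Finally, we give a two-action example on which LINUCRL, with its published stopping rule, does not have sublinear regret.

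## 1 Introduction

Consider a recommender system (RS) that wants to know how much a user would enjoy *drama* once it has become a habit. If the user remembers the last $w$ recommendations, the direct test is to propose drama $w$ times in a row. Testing $K$ genres in this way takes $Kw$ steps, which may be more than the user will ever spend on the platform. Alternatively, the RS could try each genre briefly and extrapolate. This is cheaper, but it amplifies the noise in the ratings.

Warlop, Lazaric and Mary [12] model the rating of a genre as a polynomial of degree $d$ in its *recency*, to which a recommendation made $\tau\le w$ steps ago contributes $1/\tau$. For fixed $d$, they state a regret bound $\widetilde O(Kw+\sqrt{KT})$ for their algorithm LINUCRL. They argue that the room for improvement lies in the problem-specific terms, and that long windows and high degrees should be affordable.

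In this paper, we determine how far this bound can be improved. We prove lower and upper bounds that match up to factors polynomial in $d$ and $\log T$. Both come from one formula, which balances the cost of trying each action $n$ times against the error of extrapolating from those trials. For fixed $d$ and up to logarithms, the term $Kw$ is necessary when $T\ge Kw^{3/2}$ and can be beaten at shorter horizons. With a long window, the degree starts to change the regret exponent at $d\asymp\log T$. The formula covers all weights $\tau^{-\beta}$ with $\beta\ge0$, and it shows that the choice $\beta=1$ of [12] is a critical point. For any slower decay, even a fixed degree enters the exponent.

**Related Work.** Linear bandits with memory were studied in [5, 3]. The best known guarantee is due to Liu and Jia [9], who pay an additive term equal to the dimension times the memory length, and prove it optimal for a worst-case memory map. For arbitrary functions of a weighted count, Malik et al. [11] obtain $\widetilde\Theta(\sqrt{KT}+Kw)$ when repeating one action is optimal, building on [10]. All these upper bounds are trivial once $Kw\ge T$. The hard instances behind the additive terms reveal nothing until an action has filled the window, which a polynomial of low degree cannot do.

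The closest result to ours is by Amichay and Mansour [2]. They obtain $\widetilde\Theta(K^{3/5}T^{4/5})$ when the reward rises linearly with the total number of plays, which corresponds to $\beta=0$, $d=1$ and $w=T-1$. We borrow from them the ideas of extrapolating from early plays and of hiding a perturbation in one of several rising actions. Their optimal policy is a constant action, whereas ours may be an arbitrary schedule. The role of Chebyshev polynomials in statistical extrapolation goes back to Hoel and Levine [6]. Our confidence sets and the use of determinant growth to limit policy changes come from [1].

## 2 Problem Formulation

Throughout, $K\ge2$, $d\ge1$, $T\ge4K$, $1\le w<T$ and $\beta\ge0$ are known to the learner. Let $\kappa_\tau=\tau^{-\beta}/\sum_{s\le w}s^{-\beta}$ for $1\le\tau\le w$, and $\kappa_\tau=0$ for $\tau>w$. The history is initially empty. For a sequence of actions $u$, the recency at step $t$ is
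$$x_t(u)=\sum_{\tau=1}^{t-1}\kappa_\tau\,\mathbb 1\{u_{t-\tau}=u_t\}\in[0,1].$$
For $\beta=1$, this is the recency $\rho$ of [12] divided by the harmonic number $H_w$. Taking $w=T-1$ gives a user who never forgets completely.

Each action $a\in[K]$ has an unknown polynomial $f_a$ of degree at most $d$ with $|f_a|\le1$ on $[0,1]$. The learner plays a sequence $\mathbf a=(a_1,\dots,a_T)$ and observes $f_{a_t}(x_t)+\varepsilon_t$, where $x_t=x_t(\mathbf a)$ and the noise is conditionally 1-sub-Gaussian.

For any family of curves $g=(g_a)$ and any interval of steps $I$, write $g(u;I)=\sum_{t\in I}g_{u_t}(x_t(u))$. We consider two notions of regret:
$$R(T)=\max_u f(u;[T])-f(\mathbf a;[T]),\qquad \Delta(T)=T\eta^*-f(\mathbf a;[T]),$$
where $\eta^*$ is the optimal long-term average reward. The first is used in [2, 9, 11] and the second in [12]. We denote their minimax expected values by $R^*$ and $\Delta^*$.

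Let $\mathsf T_d$ be the Chebyshev polynomial of degree $d$, and define
$$h_n=\sum_{\tau\le n}\kappa_\tau,\qquad C(n)=\sum_{j=0}^{n-1}(1-h_j)=\sum_\tau\kappa_\tau\min\{\tau,n\},$$
$$\Lambda(n)=\mathsf T_d(2/h_n-1)=\cosh\!\big(2d\operatorname{artanh}\sqrt{1-h_n}\big).$$
Here $h_n$ is the largest recency that $n$ plays can produce, $C(n)$ is the recency missing during the first $n$ steps of a new habit, and $\Lambda(n)$ is the noise amplification when extrapolating from $[0,h_n]$ to $[0,1]$. Both $h$ and $C$ are nondecreasing, concave and zero at $0$, and $1\le C(n)\le\min\{n,w\}$ for $n\ge1$. The quantity that governs the regret is
$$\Psi=\min_{1\le n\le T/(4K)}\big\{KC(n)+Te_n\big\},\qquad e_n=\min\Big\{1,\frac{\Lambda(n)}{\sqrt n}\Big\},\tag{1}$$
where $n$ is an integer. Note that $\sqrt{KT}\le\Psi\le2T$.

## 3 A Lower Bound from Extrapolation

**Theorem 1.** *There is an absolute constant $c>0$ such that, in the setting of Sec. 2 with standard Gaussian noise,*
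$$R^*\ge c\,\Psi/d^2,\qquad \Delta^*\ge c\,\big(\Psi/d^2+C(w)\big).$$
*If $w\le T/2$, both bounds hold with $\Psi$ in place of $\Psi/d^2$.*

The proof is in App. A. One action has a constant reward. The others improve with recency, so that trying one $n$ times and then abandoning it costs about $C(n)$. One of them also carries a bonus of order $e_n$, shaped as a Chebyshev polynomial. The bonus is too small to detect on $[0,h_n]$, yet it makes this action better than the constant one in the long run. The learner must either pay for trying all the actions or miss the bonus.

## 4 Optimism with Probing and Replay

**The Learning Algorithm.** A natural starting point is LINUCRL, which follows an optimistic policy until the sample count of some action has doubled. However, this stopping rule fails even for $w=1$.

**Proposition 2.** *Let $K=2$, $w=d=1$ and $f_1(x)=f_2(x)=(1-x)/2$, with no noise or with i.i.d. Gaussian noise. For any positive values of its tuning constants, LINUCRL has $\limsup_{T\to\infty}\Delta(T)/T>0$ almost surely.*

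The proof is in App. C. Thus Thm. 1 of [12] does not hold as stated. Its proof uses the current confidence widths where the algorithm uses those from the start of the episode, and sample counts do not control their ratio. Monitoring the determinant instead, as in [1, 9], repairs this step. We make three further changes to get below $Kw$.

We use the orthonormal Legendre basis $\phi(x)\in\mathbb R^{d+1}$ of $L^2[0,1]$. Then $f_a=\phi^{\mathsf T}\theta_a$ with $\|\theta_a\|_2\le1$, and $\|\phi(x)\|_2\le d+1$. Given the samples so far, let
$$V_a=(d+1)^2I+\sum_{t:\,a_t=a}\phi(x_t)\phi(x_t)^{\mathsf T},\qquad \sigma_a(x)=\|\phi(x)\|_{V_a^{-1}}\le1,$$
and let $\widehat f_a$ be the corresponding ridge estimate. The optimistic curve is
$$\widetilde f_a=\widehat f_a+b\,\sigma_a,\qquad b=d+1+\sqrt{(d+1)\log\big(KT(1+T)\big)}.$$

First, the algorithm *probes* all actions with a fixed sequence designed for extrapolation. Second, it *replays* the uncertain part of its optimistic plan immediately, even if the plan schedules that part much later. Third, it *commits* to the plan as soon as no part of it is too uncertain.

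---

**Algorithm 1** Probe, replay, commit.

**Init:** Let $n$ attain the minimum in Eq. 1. Set $M=40d^2$ and $n_0=\lceil M^2C(n)\rceil$.

**Probe:** If $\beta\le3/2$ and $w\ge M^2$, play the sequence of Lemma 9 (App. B) with parameter $n_0$.

In either case, set $\bar\sigma=\max_{a,x}\sigma_a(x)$ and $\xi=\sqrt n+2d^2\bar\sigma\,C(n)$.

**For** each episode:

1. Compute $\widetilde f$ and $\sigma$, and freeze them for the episode.
2. Compute a plan $u\in\arg\max_{u\in[K]^T}\widetilde f(u;[T])$, ignoring the actual history.
3. **Replay:** If some interval $I\subseteq[T]$ of $n$ steps has $\sigma(u;I)>\xi$, play the actions $(u_i)_{i\in I}$ in order. End the episode as soon as its sum of $\sigma_{a_t}(x_t)^2$ reaches $1$.
4. **Commit:** Otherwise, play $a_t=u_t$ at all remaining steps $t$.

The algorithm halts after $T$ steps, whichever phase it is in.

---

As in LINUCRL, planning can be done by dynamic programming over the last $w$ actions. We make no claim of computational efficiency.

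**Theoretical Analysis.** The following result, proved in App. B, shows that Thm. 1 is essentially tight.

**Theorem 3.** *There is an absolute constant $c'$ such that, in the setting of Sec. 2, Alg. 1 satisfies*
$$\mathbb E\,R(T)\le c'd^{33}(\log T)^{3/2}\,\Psi,\qquad \mathbb E\,\Delta(T)\le\mathbb E\,R(T)+2d^2C(w).$$

Up to factors polynomial in $d$ and $\log T$, we therefore have $R^*\approx\Psi$ and $\Delta^*\approx\Psi+C(w)$, uniformly in $K$, $w$ and $\beta$. The extra term $C(w)$ is unrelated to learning, since it is the cost of bringing a new user to a steady state. We have not optimized the power of $d$. The main effect of the degree is the exponential one inside $\Lambda$, which the two bounds share exactly.

## 5 Examples

We evaluate Eq. 1 in three scenarios, with the calculations in App. D. The notation $\widetilde\Theta$ hides powers of $\log T$, and these may depend on the parameters declared fixed.

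**Harmonic recency with a fixed degree.** This is the model of [12].

**Corollary 4.** *For $\beta=1$ and fixed $d$,*
$$R^*=\widetilde\Theta\big(\sqrt{KT}+\min\{Kw,\ K^{1/3}T^{2/3}\}\big),\qquad \Delta^*=\widetilde\Theta(R^*+w).$$

The regret $R^*$ grows as $K^{1/3}T^{2/3}$ until $T=Kw^{3/2}$, stays at $Kw$ until $T=Kw^2$, and only then follows $\sqrt{KT}$. At $T=Kw$, where the bounds of [9, 11, 12] are trivial, it is $\widetilde\Theta(Kw^{2/3})$.

**Harmonic recency with a growing degree.** A long window and a high degree are not affordable together.

**Corollary 5.** *Let $\beta=1$, let $K$ be fixed, let $w=\lfloor T/2\rfloor$, and let $T\to\infty$.*

*(a) If $d/\log T\to\gamma\in[0,\infty)$, then $R^*=T^{\alpha+o(1)}$, where $\alpha\in[2/3,1)$ is the unique solution of*
$$3\alpha-2=4\gamma\operatorname{artanh}\sqrt{1-\alpha}.$$

*(b) If $d=o\big((\log T)^{3/2}/\sqrt{\log\log T}\big)$, then $R^*=o(T)$.*

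*(c) If $d=\Omega\big((\log T)^{3/2}\big)$, then $R^*=\Theta(T)$.*

In case (c), a model with two actions and polylogarithmically many parameters can already force linear regret. A linear bandit of the same dimension has regret $\widetilde O(\sqrt T)$.

**Other rates of forgetting.** Finally, we vary the decay of the weights.

**Corollary 6.** *For fixed $d$ and $\beta$, and $T/2\le w<T$, the minimax regret is as follows.*

| Decay | $R^*$, up to powers of $\log T$ |
|---|---|
| $0\le\beta<1$, with $s=d(1-\beta)$ | $\min\{T,\ K^{\frac{2s+1}{2s+3}}\,T^{\frac{2s+2}{2s+3}}\}$ |
| $1\le\beta\le3/2$ | $K^{\frac1{5-2\beta}}\,T^{\frac{4-2\beta}{5-2\beta}}$ |
| $\beta\ge3/2$ | $\sqrt{KT}$ |

The case $\beta=0$, $d=1$ recovers the rate of [2]. The degree leaves the exponent exactly at $\beta=1$, and memory stops affecting it exactly at $\beta=3/2$.

## 6 Conclusion

We showed that the cost of a long memory in the polynomial recency model is set by a trade-off between trying actions and extrapolating their curves. We characterized it up to factors polynomial in $d$ and $\log T$, and the exact powers remain open. Our hard curves increase with recency overall, as the *drama* curve fitted in [12] does on part of its range. The lower bound therefore makes no claim about curves known to be decreasing.

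## References

[1] Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.

[2] O. Amichay, Y. Mansour. Rising rested MAB with linear drift. arXiv:2501.04403, 2025.

[3] H. Ann, H. Choi, T. Hwang, Y. Shin, H. Cheong, M. Oh. Generalized linear bandits with memory. arXiv:2608.15848, 2026.

[4] P. Borwein, T. Erdélyi. *Polynomials and Polynomial Inequalities*. Springer, 1995.

[5] G. Clerici, P. Laforgue, N. Cesa-Bianchi. Linear bandits with memory: from rotting to rising. arXiv:2302.08345, 2023.

[6] P. G. Hoel, A. Levine. Optimal spacing and weighting in polynomial prediction. *Ann. Math. Statist.* 35, 1964.

[7] S. Kakeya. On the partial sums of an infinite series. *Sci. Rep. Tôhoku Imp. Univ.* 3, 1914.

[8] T. Lattimore, C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

[9] J. Liu, H. Jia. Bellman-centric learning: near-optimal regret for linear bandits with memory. arXiv:2610.05659, 2026.

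[10] D. Malik, Y. Li, A. Singh. Complete policy regret bounds for tallying bandits. COLT, 2022.

[11] D. Malik, C. Igoe, Y. Li, A. Singh. Weighted tallying bandits: overcoming intractability via repeated exposure optimality. ICML, 2023.

[12] R. Warlop, A. Lazaric, J. Mary. Fighting boredom in recommender systems with linear reinforcement learning. NeurIPS, 2018.

## A Proof of Theorem 1

The appendices use the classical inequalities of Markov and Chebyshev [4, Sec. 5.1]. For a polynomial $p$ of degree at most $d$ and $0<h\le1$, in supremum norm,
$$\|p'\|_{[0,h]}\le\frac{2d^2}{h}\|p\|_{[0,h]},\qquad \|p\|_{[0,1]}\le\mathsf T_d(2/h-1)\,\|p\|_{[0,h]}.\tag{2}$$

**Proposition 7.** *Let $1\le n\le T/8$. Set $Q_0=1/2$ if $w\le T/2$, and $Q_0=1/(4d^2)$ otherwise. For every algorithm there is an instance with standard Gaussian noise on which*
$$\mathbb E\,\Delta(T)\ge\mathbb E\,R(T)\ge c_0Q_0\min\{KC(n)+Kne_n,\ Te_n\},$$
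*where $c_0>0$ is an absolute constant.*

*Proof.* **The bonus.** Let
$$q(x)=\frac{1+\mathsf T_d(2x/h_n-1)}{1+\Lambda(n)},\qquad \bar q=\frac2{1+\Lambda(n)},\qquad Q=\frac1T\sum_{j=0}^{T-1}q(h_j).$$
On $[0,h_n]$ we have $0\le q\le\bar q$. On $[h_n,1]$, $q$ is nondecreasing from $\bar q$ to $1$. In particular $Q\le1$ and
$$QT\ge(T-n)\bar q\ge7n\bar q.\tag{3}$$

We claim that $Q\ge Q_0$. If $w\le T/2$, at least half of the $h_j$ equal $1$. In general, concavity gives $h_j\ge j/(T-1)$, and Markov's inequality applied to $q-1/2$ gives $|q'|\le d^2$. Hence $q(h_j)\ge1/2$ for the last $\lceil T/(2d^2)\rceil$ indices, which proves the claim.

**The instances.** Set $\epsilon=e_n/4$ and $\Gamma=\epsilon QT/2$, and define $\mu$ by $T\mu=(T-C(T))/2+\Gamma$. In instance $0$, let $f_1\equiv\mu$ and $f_a(x)=x/2$ for $a\ge2$. Instance $a\in\{2,\dots,K\}$ differs only in that $f_a(x)=x/2+\epsilon q(x)$.

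All curves take values in $[0,1]$. In each instance, some constant action attains the largest possible reward in steady state. Therefore $\Delta(T)\ge R(T)\ge0$ on every trajectory.

**The cost of a trial.** Since the weights are nonincreasing, the $j$-th play of an action has recency at most $h_{j-1}$. In instance $0$, any $m$ plays of an action $a\ge2$ thus earn at most $(m-C(m))/2=m\mu-F(m)$, where
$$F(m)=\frac12\Big(C(m)-\frac mTC(T)\Big)+\frac mT\Gamma.$$
The function $F$ is concave, with $F(0)=0$ and $F(T)=\Gamma$. Hence $F\ge0$ on $\{0,\dots,T\}$, and $F(m)\ge\min\{F(n),\Gamma\}$ for $n\le m\le T$.

The sequence $1-h_j$ is convex, vanishes at $j=T-1$, and is at most $C(n)/n$ at $j=n$. Bounding it by its chord gives
$$C(T)\le C(n)+\frac{T-n}2\cdot\frac{C(n)}n,\qquad\text{so}\qquad \frac nTC(T)\le\frac{T+n}{2T}C(n)\le\frac9{16}C(n).$$
It follows that $F(n)\ge\frac7{32}C(n)+\frac18Qne_n$.

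**The dichotomy.** Let $N_a$ be the total number of plays of $a$. Suppose first that $\mathbb P_0(N_a>n)\ge1/2$ for every $a\ge2$. Comparing with the constant action $1$,
$$\mathbb E_0R(T)\ge\sum_{a\ge2}\mathbb E_0F(N_a)\ge\frac{K-1}2\min\{F(n),\Gamma\},$$
which gives the result.

Otherwise, fix $a\ge2$ with $\mathbb P_0(N_a\le n)>1/2$. Stop the interaction when $a$ is selected for the $(n+1)$-th time, before its reward is revealed, or at the horizon if this never happens. The stopped history determines whether $N_a\le n$. It contains at most $n$ rewards of $a$, whose means in instances $0$ and $a$ differ by at most $\epsilon\bar q\le1/(2\sqrt n)$.

By the chain rule, the KL divergence between the two laws of the stopped history is at most $1/8$. Pinsker's inequality (see [8]) then gives $\mathbb P_a(N_a\le n)\ge1/4$. On this event, the learner earns at most $T\mu+\epsilon n\bar q\le T\mu+2\Gamma/7$, by Eq. 3. Always playing $a$ earns $T\mu+\Gamma$. Hence $\mathbb E_aR(T)\ge5\Gamma/28$, where $\Gamma=QTe_n/8$. $\square$

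*Proof of Thm. 1.* Let $n$ be the largest integer in $[1,T/(4K)]$ with $KC(n)\le Te_n$. It exists because $C(1)=e_1=1$.

If $n=\lfloor T/(4K)\rfloor$, then $Kn\ge T/8$, so the minimum in Prop. 7 is at least $Te_n/8\ge\Psi/16$. Otherwise $\Psi\le2KC(n+1)\le4KC(n)$, and that minimum is at least $KC(n)\ge\Psi/4$.

It remains to show that $\Delta^*\ge C(w)$. Take $f_a(x)=x$ for every $a$. Then $\eta^*=1$ and $x_t\le h_{t-1}$, so $\Delta(T)\ge C(T)=C(w)$. $\square$

## B Proof of Theorem 3

We need two lemmas. The first shows that a piece of an optimal plan remains nearly optimal wherever it is played.

**Lemma 8.** *Let every $g_a$ be $L$-Lipschitz on $[0,1]$, let $u,v$ be action sequences, and let $I,J$ be intervals of $\ell$ steps.*

*(i) If the actions of $u$ on $I$ are those of $v$ on $J$, then $|g(u;I)-g(v;J)|\le LC(\ell)$.*

*(ii) If $u$ and $v$ agree outside $I$, and $I^+$ is the set of steps after $I$, then $|g(u;I^+)-g(v;I^+)|\le LC(\ell)$.*

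*(iii) If $u$ maximizes $g(\cdot\,;[T])$ and $I\subseteq[T]$, then $g(v;J)\le g(u;I)+2LC(\ell)$. Moreover, $g(v;S)\le g(u;S)+LC(N)$ for $S=\{N+1,\dots,T\}$.*

*Proof.* In (i), the lag $\tau$ can contribute differently to the two recencies only when $t\in I$ and $t-\tau\notin I$. In (ii), it can do so only when $t\in I^+$ and $t-\tau\in I$. Each case allows at most $\min\{\tau,\ell\}$ values of $t$. The recencies therefore differ by at most $\sum_\tau\kappa_\tau\min\{\tau,\ell\}=C(\ell)$ in total.

For (iii), overwrite $u$ on $I$ with the actions of $v$ on $J$. By (i) and (ii), the total value changes by at least $g(v;J)-g(u;I)-2LC(\ell)$, and this cannot be positive. For the last claim, overwrite $u$ on $S$ with $v$. The result is no better than $u$ on $S$, and it agrees with $v$ outside $[N]$, so (ii) applies. $\square$

The second lemma constructs the probing sequence. The difficulty is that recencies cannot be selected directly, and that each probe affects the later ones.

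**Lemma 9.** *Let $\beta\le3/2$, $M=40d^2$ and $\min\{n_0,w\}\ge M^2$. There is a sequence of at most $KM^{13}n_0$ actions such that, after playing it from the empty history,*
$$\sigma_a(x)\le 3M\Lambda(n_0)/\sqrt{n_0}\qquad\text{for all }a\in[K],\ x\in[0,1].$$

*Proof.* Let $m=\min\{n_0,w\}$, $h=h_m=h_{n_0}$ and $k=\lceil n_0/m\rceil$. Then $n_0\le km\le2n_0$, and $k=1$ unless $m=w$. Divide $[0,h]$ into $G=4d^2=M/10$ closed cells of equal length. We construct a sequence with the following property:

$(\ast)$ For every action and every cell, the action is played at least $n_0/(2M^2)$ times with recency in that cell.

This suffices. Indeed, let $p=\phi^{\mathsf T}z$. By Markov's inequality, $|p|\ge\frac12\|p\|_{[0,h]}$ on a cell containing a maximizer of $|p|$ over $[0,h]$. Using $(\ast)$ and Eq. 2,
$$\|z\|_{V_a}^2\ge\frac{n_0}{8M^2}\|p\|_{[0,h]}^2\ge\frac{n_0}{8M^2\Lambda(n_0)^2}\|p\|_{[0,1]}^2.$$
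The lemma then follows from the identity
$$\sigma_a(x)=\max\{\phi(x)^{\mathsf T}z:\ \|z\|_{V_a}\le1\}.\tag{4}$$

**Slow decay, $\beta\le1/2$.** Play each action $m$ times in a row, and repeat this sweep $k$ times. The length is at most $2Kn_0$. Two runs of the same action are separated by at least $w$ steps, so every run visits the recencies $h_0,\dots,h_{m-1}$.

A cell containing $j-1$ of these points is covered by at most $j$ of the intervals $[h_{i-1},h_i]$, so $h/G\le h_j$. For $j\le m$,
$$\frac{h_j}{h}\le\frac{j^{1-\beta}/(1-\beta)}{m^{1-\beta}}\le2\sqrt{j/m}.$$
Hence $j\ge m/(4G^2)=25m/M^2$, which also holds if $j>m$. Since $m\ge M^2$, we get $j-1\ge m/M^2$, and $(\ast)$ follows.

**Faster decay, $1/2<\beta\le3/2$.** We reach each cell with a pattern of period $M$. Let $j_0=\lfloor m/M\rfloor$ and fold the weights:
$$\omega_i=\sum_{l=0}^{j_0-1}\kappa_{i+lM},\qquad i\in[M].$$
The $\omega_i$ are nonincreasing, and by concavity their sum $h_{j_0M}$ lies in $[h(1-1/M),h]$. In particular, $\omega_i\le h/i$. Since $\sum_{r=2}^{11}r^{-3/2}>1$, we have $\tau^{-\beta}\le\sum_{r=1}^{10}(\tau+r)^{-\beta}$ for all $\tau\ge1$. Therefore
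$$\omega_i\le\omega_{i+1}+\dots+\omega_{i+10}\qquad\text{for }i\le M-10.\tag{5}$$

*Choosing the pattern.* Let $y$ be the midpoint of a cell. We use the greedy argument for subset sums that goes back to Kakeya [7]. Scan $i=1,\dots,M$, and put $i$ in a set $Z$ whenever $\sum_{Z}\omega_i$ stays at most $y$.

If no index is rejected, the final deficit is at most $h/M$. Otherwise, let $i$ be the last rejected index. The final deficit plus $\sum_{i'>i}\omega_{i'}$ is less than $\omega_i$. By Eq. 5 this forces $i\ge M-9$, so the deficit is at most $2h/M$. After adding the index $M$ to $Z$ if it is absent, we still have
$$\Big|y-\sum_{i\in Z}\omega_i\Big|\le2h/M.$$

*One run.* A run for action $a$ and this cell has local steps $s=1,\dots,2m$. It plays $a$ when $-s$ is congruent modulo $M$ to an element of $Z$, and a filler action otherwise.

Consider the multiples $s$ of $M$ in $(m,\,m+m/M]$. There are at least $\lfloor m/M^2\rfloor\ge m/(2M^2)$ of them, and $a$ is played at each. At such a step, the lags $\tau\le j_0M$ contribute exactly $\sum_Z\omega_i$ to the recency. The other lags within the run contribute at most $h_s-h_{j_0M}\le2h/M$, by concavity. If plays before the run contribute at most $h/M$, the recency is within $5h/M=h/(2G)$ of $y$, and so it lies in the cell.

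*Separating the runs.* Treat the actions in the order $1,\dots,K$, with $k$ runs per cell. The filler is action $2$ when $a=1$, and action $1$ otherwise. Before each run, play the filler for $(PM)^2m$ steps, where $P=M$ for $a=1$ and $P=M^5$ for $a\ge2$.

If $m=w$, this rest erases all earlier plays of $a$. Otherwise $k=1$, and $a$ has been played at most $Pm$ times before the rest. Indeed, the count is at most $2Gm$ for $a=1$, and at most $G(M^4+2)m+2Gm$ for $a\ge2$. As $\beta>1/2$, each such play has weight at most $\kappa_m/(PM)\le h/(mPM)$. Their total is at most $h/M$, as required.

This proves $(\ast)$. The total length is at most $KGk(M^{12}+2)m\le KM^{13}n_0$. $\square$

*Proof of Thm. 3.* If $\Lambda(n)>\sqrt n$, then $\Psi\ge T$ and the bound on $R(T)\le2T$ is immediate. We may therefore assume that $\Psi=KC(n)+T\Lambda(n)/\sqrt n$.

The probing sequence has length $N_0\le2KM^{15}C(n)$, where $N_0=0$ if probing is skipped. If $N_0\ge T$, then $R(T)\le2N_0$ suffices, so we also assume $N_0<T$.

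**The threshold.** We first show that
$$\bar\sigma\,C(n)\le M\Lambda(n)\sqrt n,\qquad\text{and hence}\qquad \xi\le81d^4\Lambda(n)\sqrt n.\tag{6}$$

If probing is skipped, we use $\bar\sigma\le1$. Either $w<M^2$, and $C(n)\le\sqrt{nw}\le M\sqrt n$, or $\beta>3/2$, and $C(n)\le\sum_\tau\tau^{-3/2}\min\{\tau,n\}\le4\sqrt n$.

If probing takes place, we claim that $\Lambda(n_0)\le2\Lambda(n)$. For $n_0\ge n$, this holds because $\Lambda$ is nonincreasing. For $n_0<n$,
$$n_0(1-h_{n_0})\le C(n_0)\le C(n)\le n_0/M^2.$$
Markov's inequality for $\mathsf T_d(2x/h_{n_0}-1)$ on $[0,1]$ then gives $\Lambda(n_0)-1\le2d^2\Lambda(n_0)/M^2$, so $\Lambda(n_0)\le2$. This proves the claim. Lemma 9 now yields $\bar\sigma C(n)\le6\Lambda(n)\sqrt{C(n)}$, which implies Eq. 6.

**Confidence intervals.** We use Thm. 2 of [1]. It concerns ridge regression in dimension $D\ge2$ with regularizer $\lambda$, 1-sub-Gaussian noise, $\|\theta\|_2\le1$ and features of norm at most $X$. With probability at least $1-\delta$, at all times $t$,
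$$\|\widehat\theta-\theta\|_V\le\sqrt{D\log\big((1+tX^2/\lambda)/\delta\big)}+\sqrt\lambda.$$
Apply it to each action with $\lambda=X^2=(d+1)^2$ and $\delta=1/(KT)$. With probability at least $1-1/T$, in all episodes and on all of $[0,1]$,
$$f_a\le\widetilde f_a\le f_a+2b\,\sigma_a.\tag{7}$$
The failure event adds at most $2$ to the expected regret, so we assume Eq. 7 from now on.

The widths only decrease after probing. By Eq. 4, each $\sigma_a$ is a maximum of polynomials bounded by $\bar\sigma$ in absolute value, so it is $2d^2\bar\sigma$-Lipschitz. Since $|\widehat f_a|\le1+b$, both $f_a$ and $\widetilde f_a$ are $L$-Lipschitz with $L=2d^2(1+2b)$.

**Replay episodes.** If all $n$ actions of a replay are played, Lemma 8(i) shows that their actual widths sum to more than $\xi-2d^2\bar\sigma C(n)=\sqrt n$. Their squares then sum to more than $1$. Thus the stopping rule is always met within $n$ steps. At that point the squared widths sum to at most $2$, so the widths sum to at most $\sqrt{2n}$.

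For positive semidefinite $W$, we have $\det(I+W)\ge1+\operatorname{tr}W$. Each completed replay therefore at least doubles $\prod_a\det\big(V_a/(d+1)^2\big)$. This product lies between $1$ and $(1+T)^{K(d+1)}$, so the number $E$ of replays satisfies
$$E\le1+K(d+1)\log_2(1+T).$$

Let $v$ maximize $f(\cdot\,;[T])$. Suppose that a replay occupies the steps $J$ and copies the plan $u$ on the interval $I'$. By Eq. 7 and Lemma 8(iii) and (i),
$$\begin{aligned}f(v;J)\le\widetilde f(v;J)&\le\widetilde f(u;I')+2LC(n)\\&\le\widetilde f(\mathbf a;J)+3LC(n)\le f(\mathbf a;J)+2b\sqrt{2n}+3LC(n).\end{aligned}$$

**The final episode.** Suppose that the algorithm commits to $u$ on $S=\{N+1,\dots,T\}$. Then $N\le N_0+En$, so subadditivity gives $C(N)\le N_0+EC(n)$. Since $[T]$ is covered by at most $2T/n$ intervals of $n$ steps, $\sigma(u;[T])\le2T\xi/n$. By Eq. 7 and Lemma 8(iii) and (ii),
$$\begin{aligned}f(v;S)\le\widetilde f(u;S)+LC(N)&\le f(u;S)+4bT\xi/n+LC(N)\\&\le f(\mathbf a;S)+4bT\xi/n+2LC(N).\end{aligned}$$

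**Summing up.** The probing steps contribute at most $2N_0$, so
$$\mathbb E\,R(T)\le2+(2+2L)N_0+\big(1+K(d+1)\log_2(1+T)\big)\big(5LC(n)+2b\sqrt{2n}\big)+4bT\xi/n.$$
Here $b=O(d\sqrt{\log T})$, $L=O(d^3\sqrt{\log T})$, $N_0=O(d^{30}KC(n))$ and $K\sqrt n\le T/\sqrt n$. Together with Eq. 6, this proves the first bound.

For the second, each $f_a$ is $2d^2$-Lipschitz. By Lemma 8(i), any $T$ consecutive steps of any trajectory earn at most $\max_uf(u;[T])+2d^2C(T)$. The same bound then holds for $T\eta^*$, and $C(T)=C(w)$. $\square$

## C Proof of Proposition 2

LINUCRL uses the features $(1,x)$, a fixed regularizer $\lambda$, and the bonus $c_{t,a}\|(1,x)\|_{V_a^{-1}}$ with $c_{t,a}=\Theta(\sqrt{\log t})$. Call step $t$ a *repeat* if $a_t=a_{t-1}$. Repeats have $x=1$ and reward $0$, and all other steps have $x=0$ and reward $1/2$. Thus $2\Delta(t)$ counts the repeats. The state is the last action, so a stationary policy either alternates or repeats at every step after its first.

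Suppose that $\Delta(t)=o(t)$ on some trajectory. Each action then has $t/2+o(t)$ samples at time $t$. An episode starting at $t$ is finite and lasts at least $t/2-o(t)$ steps. If its policy does not alternate, then $\Delta(2t)\ge t/4-o(t)$. Hence all sufficiently late episodes alternate, and the total number $n_1$ of repeats is finite.

Testing Eq. 4, for these features, with a multiple of $z=(0,1)$ gives $\|(1,1)\|_{V_a^{-1}}\ge(\lambda+n_1)^{-1/2}$. The bonus of a repeat therefore tends to infinity. In contrast, $\|(1,0)\|_{V_a^{-1}}=O(t^{-1/2})$, so the other bonuses tend to zero.

The ridge estimates converge almost surely, since the samples at $x=1$ no longer change and the mean of those at $x=0$ tends to $1/2$. Eventually a constant action has a larger optimistic average reward than alternation. This contradicts the choice of alternation in all late episodes. $\square$

## D Details of the Examples

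By Thms. 1 and 3, it suffices to evaluate $\Psi$, except in Cor. 5(c). Since $C(n)$ is nondecreasing and $e_n$ is nonincreasing, every admissible $n$ satisfies
$$\min\{KC(n),Te_n\}\le\Psi\le KC(n)+Te_n.\tag{8}$$
We also use $h_n^{-d}\le\Lambda(n)\le(4/h_n)^d$. For $\beta=1$ and $n\le w$,
$$h_n=H_n/H_w,\qquad C(n)=n(1+H_w-H_n)/H_w.$$

*Proof of Cor. 4.* Up to powers of $\log T$, $\Lambda(n)$ equals $1$ and $C(n)$ equals $\min\{n,w\}$. The minimum of $Kn+T/\sqrt n$ over admissible $n$ has order $K^{1/3}T^{2/3}$. The minimum of $Kw+T/\sqrt n$ has order $Kw+\sqrt{KT}$. We conclude using $\sqrt{KT}\le K^{1/3}T^{2/3}$ and $C(w)=w/H_w$. $\square$

*Proof of Cor. 5.* (a) The left side of the equation increases from $0$ to $1$ on $[2/3,1]$, and the right side is nonincreasing and vanishes at $1$. The solution therefore exists and is unique. For $n=\lfloor T^\alpha\rfloor$ we have $h_n\to\alpha$, so $\Lambda(n)=T^{3\alpha/2-1+o(1)}$. Both $KC(n)$ and $Te_n$ equal $T^{\alpha+o(1)}$, and Eq. 8 applies.

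(b) Take $n=\lfloor T/(\log T)^{60}\rfloor$. Then $1-h_n=O(\log\log T/\log T)$, so $\Lambda(n)=T^{o(1)}$ and $\Psi=O(T/(\log T)^{60})$. The factor in Thm. 3 is $O((\log T)^{51})$.

(c) Take $n=\lfloor\delta T\rfloor$ for a constant $\delta\le1/8$. Then $1-h_n\sim\log(1/(2\delta))/\log T$. If $\delta$ is small enough, then for all large $T$,
$$\Lambda(n)\ge\tfrac12\exp\big(2d\sqrt{1-h_n}\big)\ge\sqrt T.$$
Thus $e_n=1$, and Prop. 7 gives $R^*=\Omega(T)$. $\square$

*Proof of Cor. 6.* Every admissible $n$ is at most $w/4$.

For $\beta<1$, we have $h_n\asymp(n/T)^{1-\beta}$, $C(n)\asymp n$ and $\Lambda(n)\asymp(T/n)^s$. Let $\nu=(T^{1+s}/K)^{2/(2s+3)}$ and $n=\lfloor\min\{\nu,T/(4K)\}\rfloor$. Both $KC(n)$ and $Te_n$ have order $\min\{K\nu,T\}$, which is the stated rate.

The case $\beta=1$ follows from Cor. 4.

For $\beta>1$, we have $h_n\ge1/\zeta(\beta)$, so $\Lambda(n)\asymp1$. If $\beta\le3/2$, then $C(n)\asymp n^{2-\beta}$, and $n=\lfloor(T/(4K))^{2/(5-2\beta)}\rfloor$ gives both terms the stated order. If $\beta>3/2$, then $C(n)\le4\sqrt n$, and $n=\lfloor T/(4K)\rfloor$ gives $\Psi=O(\sqrt{KT})$. This matches $\Psi\ge\sqrt{KT}$. $\square$
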